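# Sequential Independence Testing When the Drift Reacts to the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Betting-based independence tests keep their level under distribution drift if only one marginal changes at each step and neither stream reacts to the latest observation of the other. We ask what remains testable when the second condition is dropped, and find a sharp threshold. A single sequential test, which bets on streaks of joint events, detects every i.i.d. alternative whose density relative to the product of its marginals exceeds $4/3$ on a set of positive measure. The constant $4/3$ cannot be lowered. Weaker dependence can be imitated exactly by reactive drift, so that no test has power above its level. This happens whenever the density ratio lies within $1/50$ of one. For a rare binary exposure and a binary outcome, we determine the whole boundary between the two regimes. For Gaussian data with small correlation $\rho$, reactive drift raises the expected sample size from $O(\rho^{-2})$ to $\exp(\Theta(1/\rho))$.

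## 1 Introduction

Two streams can appear dependent merely because they drift together. Podkopaev, Blöbaum, Kasiviswanathan and Ramdas [1] showed that their sequential kernelized independence test (SKIT) is protected against this if, at every step, one of the two marginal laws stays fixed. For serially dependent data they also exclude *cross-links*: the new $Y$ may not respond to the previous $X$, or conversely [1, Assumption 2(a)].

Cross-links are common, for instance when a controller adjusts one quantity after observing another. Guarantees obtained by betting often extend at no cost from fixed sequences of laws to adaptively chosen ones. One might therefore expect a better bet to remove the assumption. We show that whether it can be removed depends on the strength of the dependence to be detected.

**Problem Setup.** Let $Z_t=(X_t,Y_t)$ take values in a product of standard Borel spaces, and let $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$. The *reactive drift* null is

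$$
H_0:\quad Z_t\mid\mathcal F_{t-1}\sim P_t\times Q_t,\qquad\text{and}\qquad P_{t+1}=P_t\ \text{ or }\ Q_{t+1}=Q_t\quad\text{a.s. for every }t. \tag{1}
$$

Here $P_t$ and $Q_t$ are $\mathcal F_{t-1}$-measurable probability laws. When they are deterministic, (1) is the drift null of [1]. A stream whose law is unchanged at a step is *held*. A null law is *scheduled* if a deterministic sequence specifies which stream is held at each step.

Under the alternative, the observations are i.i.d. from some $P_{XY}\ne\Pi:=P_X\times P_Y$. We write $r=dP_{XY}/d\Pi$ when this density exists. A level-$\alpha$ test is a stopping time $\tau$ with $\mathbb P(\tau<\infty)\le\alpha$ under every law in $H_0$. We call $P_{XY}$

- *detectable* if, for every $\alpha\in(0,1)$, some level-$\alpha$ test stops almost surely under $P_{XY}^{\infty}$;
- *undetectable* if $P_{XY}^\infty$ is a mixture of scheduled null laws.

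In the second case every level-$\alpha$ test has power at most $\alpha$, however long it runs.

**Our Contributions.** The results are governed by the curve

$$
\varphi(b)=\begin{cases}\dfrac{4b}{3}, & 0\le b\le \tfrac12,\\[2mm] \dfrac{b}{1-b+b^2}, & \tfrac12\le b\le1.\end{cases} \tag{2}
$$

One test detects every $P_{XY}$ for which $\mathbb P(Y\in B\mid X\in A)>\varphi(P_Y(B))$ for some sets $A,B$ (Theorem 2). We then construct reactive drifts that reproduce dependent i.i.d. data exactly (Theorem 3). They show that $\varphi(b)$ cannot be lowered at any $b\in(0,1)$ (Corollary 4). Finally, we determine the order of the log sample size for Gaussian data (Theorem 6). Two consequences stand out.

**(i) No Consistent Test Tolerates Cross-links.** Any test that is consistent against all dependent i.i.d. laws rejects with probability one under some scheduled null (Corollary 5). These nulls satisfy every assumption of the time-series guarantee in [1] except the one on cross-links.

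**(ii) Strong Dependence Remains Testable.** Reactive drift cannot imitate an excess of joint events of more than one third. Moreover, a joint law that is not absolutely continuous with respect to $\Pi$ is always detectable, as is one with an empty cell.

**Example 1.** An outcome has overall frequency 10%. If a rare exposure raises this frequency to 14%, our test detects the dependence. If the exposure raises it to 13% and is rare enough, no test has any power beyond its level.

**Related Work.** The closest work is [1], which builds on [3] and follows the principle of testing by betting [14]. Later sequential independence tests improve the payoffs or the betting rule [2, 5], or use ranks [4]. The drift guarantee in [2] is stated for independent observations, and the one in [4] needs one of the streams to be i.i.d. Asymptotic tests for nonstationary series are available when the time-varying means can be estimated [6].

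Under an i.i.d. null, every dependent law is detectable [1, 7, 8]. Our aggregation of countably many block bets is the device used in [8]. Among impossibility results, the closest in spirit is [9], where closing a null under data-dependent switching eliminates all useful test supermartingales. Other negative results concern conditional independence [10] and stationary ergodic processes [11]. To our knowledge, the null (1) has not been analyzed, and none of these works gives a threshold in the strength of dependence.

We use two classical methods: Burkholder's method of special functions [12] for validity, and the mixture argument of Kraft and Le Cam [13] for impossibility.

## 2 Betting on Streaks

SKIT compares two consecutive observations with the pair obtained by swapping their $Y$-components. Its payoffs remain fair if $P_t,Q_t$ depend only on the data up to time $t-2$. An immediate reaction, however, can bias the swapped pair.

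We use a different feature of (1). To produce many joint hits of sets $A$ and $B$, conditionally independent streams must make both sets likely at the same time. One of the two laws is then held, so a joint hit predicts a further marginal hit. Under an i.i.d. alternative it predicts nothing. We therefore bet against marginal hits, and raise the stake after each joint hit.

**The Streak Payoff.** Fix $c\in[1/2,1)$ and put $\beta=(1-c^2)/c$. Fix a block length $n$ and bounded measurable functions $u:\mathcal X\to[0,\infty)$ and $v:\mathcal Y\to[0,\infty)$. If $c>1/2$, we require $v\le1$. On a block $Z_{s+1},\dots,Z_{s+n}$, write $u_i=u(X_{s+i})$ and $v_i=v(Y_{s+i})$, and define

$$
G_{n+1}=0,\qquad G_i=2-c-u_i-\beta v_i+\frac{u_iv_i}{c}\,G_{i+1},\qquad f=G_1-(2-c). \tag{3}
$$

The payoff $f$ is bounded and takes $O(n)$ operations to compute. The proofs for this section are in Appendix A.2.

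**Theorem 1.** *Under $H_0$, every streak payoff satisfies $\mathbb E[f\mid\mathcal F_s]\le0$.*

Thus the null expectation of $G_1$ is bounded uniformly in $n$. Under an i.i.d. law, by contrast,

$$
\mathbb E G_1=\big(2-c-\mathbb Eu(X)-\beta\,\mathbb Ev(Y)\big)\sum_{i=0}^{n-1}\Big(\frac{\mathbb E[u(X)v(Y)]}{c}\Big)^i. \tag{4}
$$

This is unbounded in $n$ if the first factor is positive and $\mathbb E[u(X)v(Y)]\ge c$.

To avoid choosing $u$ and $v$ in advance, fix countable algebras generating the two Borel $\sigma$-fields. List all bets with:

- $u$ and $v$ positive rational multiples of indicators of sets in these algebras;
- $c$ rational, $v\le1$ if $c>1/2$, and $n\ge1$;
- a rational betting fraction $\lambda>0$ with $\lambda\|f\|_\infty\le1/2$.

Include the same bets with the roles of $X$ and $Y$ exchanged. Index the list by $j=1,2,\dots$.

> **Algorithm 1: Streak test.** Start each wealth $\mathcal K^{(j)}$ at 1. Split the stream into consecutive blocks of length $n_j$, and after each block multiply $\mathcal K^{(j)}$ by $1+\lambda_jf_j$. Stop and reject as soon as $\mathcal K^{(j)}\ge2^j/\alpha$ for some $j$.

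Since $\mathcal K^{(j)}\le(3/2)^t$ at time $t$, only the indices $j<t$ need to be checked then.

**Theorem 2.** *Algorithm 1 has the following properties.*

1. *Under $H_0$, it stops with probability at most $\alpha$.*
2. *Suppose that the data are i.i.d. from $P_{XY}$, and that there are measurable sets $A,B$ with $P_X(A)>0$ and*
$$
\mathbb P(Y\in B\mid X\in A)>\varphi(P_Y(B)), \tag{5}
$$
*or that this holds with $X$ and $Y$ exchanged. Then some $\mathcal K^{(j)}$ grows exponentially, and $\mathbb E\tau\le C\log(2/\alpha)$ with $C$ depending only on $P_{XY}$.*
3. *Condition (5) holds if $P_{XY}(E)>\frac43\Pi(E)$ for some measurable $E$. It also holds if $P_{XY}$ vanishes on a rectangle of positive $\Pi$-measure.*

**Remark 1.** Theorem 1 holds, with the same proof, if (1) is assumed in a larger filtration. The drift may therefore also respond to unobserved variables. The parameters of each block may be learned from earlier blocks.

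## 3 Dependence That Drift Can Imitate

The proofs for this section are in Appendix A.3.

**Theorem 3.** *Suppose that $P_{XY}$ has density $r$ with respect to $\Pi$.*

1. *If $|r-1|\le1/50$ almost everywhere, then $P_{XY}$ is undetectable.*
2. *Let $L,U>0$ satisfy*
$$
L^2+LU+U^2<L. \tag{6}
$$
*There is $\delta_0=\delta_0(L,U)>0$ with the following property. If a measurable $\omega:\mathcal X\to[0,1]$ satisfies $\mathbb E\omega(X)\le\delta_0$ and*
$$
-L\,\omega(x)\le r(x,y)-1\le U\,\omega(x)\quad\text{almost everywhere}, \tag{7}
$$
*then $P_{XY}$ is undetectable.*

In particular, (6) holds for $L=1/3$ and every $U\in(0,1/3)$.

The imitating drift occasionally draws a label $x'$ and tilts the law of $Y$ accordingly. While that law is held, it sets $X=x'$ for one step. This creates the desired dependence, but leaves a trace in the next $Y$, whose law must still be held. On the occasions when $Y$ is free to move, the drift reacts to the observed data and cancels the trace. Condition (6) says that there is enough probability available to do so.

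The two theorems meet for rare exposures.

**Corollary 4.** *Let $X,Y$ be binary with*
$$
\mathbb P(X=1)=\delta,\qquad \mathbb P(Y=1)=b\in(0,1),\qquad \mathbb P(Y=1\mid X=1)=b'>b.
$$

1. *If $b'>\varphi(b)$, the law is detectable for every $\delta>0$ for which it exists.*
2. *If $b'<\varphi(b)$, it is undetectable for all sufficiently small $\delta>0$.*

*Consequently, the supremum of $\|r\|_\infty$ over all undetectable laws is exactly $4/3$.*

The case $b'<b$ follows by relabeling $Y$.

**Corollary 5.** *Suppose that each observation space has at least two points. If a test stops almost surely under every dependent i.i.d. law, then it stops almost surely under some scheduled null. This applies to HSIC-based SKIT under the kernel assumptions of [1, Theorem 2].*

**Remark 2.** Suppose that a scheduled null holds $X$ from time $t-1$ to time $t$. Given $\mathcal F_{t-2}$, the variable $X_t$ has law $P_{t-1}$ and is independent of $(X_{t-1},Y_{t-1},Y_t)$. Hence $(X_{t-1},X_t)$ is conditionally exchangeable, and $X_i$ and $Y_i$ are conditionally independent for $i=t-1,t$. The case where $Y$ is held is symmetric. Scheduled nulls therefore satisfy the instantaneous-independence null and Assumption 2(b) of [1]. Only the assumption on cross-links can fail.

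## 4 The Cost for Gaussian Data

Let $P_\rho$ be the standard bivariate Gaussian law with correlation $\rho\in(0,1)$. Its density ratio is unbounded, so it is detectable. For small $\rho$, however, the ratio exceeds $4/3$ only far in the tails.

Fix $\alpha\in(0,1)$. Let $T(\rho)$ be the infimum of $\mathbb E_{P_\rho}\tau$ over all level-$\alpha$ tests of (1), including tests that know $\rho$. The next result is proved in Appendix A.4.

**Theorem 6.** *As $\rho\downarrow0$,*
$$
\log\tfrac43\ \le\ \liminf\,\rho\log T(\rho)\ \le\ \limsup\,\rho\log T(\rho)\ \le\ \tfrac32\log6 .
$$
*The lower bound also holds for tests that are valid only under scheduled nulls.*

For comparison, suppose that the drift reacts with a delay of at least two steps. The pair payoff
$$
\tfrac14(\operatorname{sgn}X_1-\operatorname{sgn}X_2)(\operatorname{sgn}Y_1-\operatorname{sgn}Y_2),
$$
which has the form used in [1], is then fair. It is bounded by one and has mean $\arcsin(\rho)/\pi$ under $P_\rho$. By Lemma 7 below, it gives an expected sample size of $O(\rho^{-2})$. One step of reaction time thus separates polynomial from exponential sample size.

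## 5 Conclusion

Holding one marginal fixed at each step makes all dependence testable when the drift cannot react at once. When it can, weak dependence is indistinguishable from independence, while strong dependence is detected by betting on streaks. The constant $4/3$ and the curve $\varphi$ are exact.

We have not classified every joint law. In particular, the constant $1/50$ is not optimized, and we leave open the boundary for non-rare exposures, the case $b'=\varphi(b)$, and the exact constant in Theorem 6.

## References

1. A. Podkopaev, P. Blöbaum, S. P. Kasiviswanathan and A. Ramdas. Sequential kernelized independence testing. *ICML*, 2023. arXiv:2212.07383.
2. A. Podkopaev and A. Ramdas. Sequential predictive two-sample and independence testing. *NeurIPS*, 2023.
3. S. Shekhar and A. Ramdas. Nonparametric two-sample testing by betting. *IEEE Trans. Inf. Theory*, 2024.
4. A. Henzi and M. Law. A rank-based sequential test of independence. *Biometrika*, 2024.
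5. N. Xu, F. Liu and D. J. Sutherland. Bet imaginatively, not historically in independent-data sequential testing. arXiv:2611.15456, 2026.
6. M. Wieck-Sosa, M. F. C. Haddad and A. Ramdas. The dynamic generalized covariance measure for conditional independence testing with nonstationary time series. arXiv:2504.21647, 2025.
7. A. Ram and A. Ramdas. Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$. arXiv:2604.03218, 2026.
8. A. Ramdas. A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752, 2026.
9. A. Ramdas, J. Ruf, M. Larsson and W. Koolen. Testing exchangeability: fork-convexity, supermartingales and e-processes. *Int. J. Approx. Reason.*, 2022.
10. R. D. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.
11. S. Yao. Independence is not always consistently testable. arXiv:2608.07860, 2026.
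12. D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.*, 1984.
13. C. Kraft. Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.*, 1955.
14. G. Shafer. Testing by betting: a strategy for statistical and scientific communication. *J. R. Stat. Soc. A*, 2021.
15. J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

---

# Appendix

## A Proofs

### A.1 Auxiliary Results

We use Ville's inequality [15]: a nonnegative supermartingale starting at one ever reaches $1/\alpha$ with probability at most $\alpha$. We also use the following standard bound.

**Lemma 7.** *Let $f_1,f_2,\dots$ be i.i.d. with $|\lambda f_1|\le1/2$, and suppose that $g:=\lambda\mathbb Ef_1-\lambda^2\mathbb Ef_1^2>0$. Then $\prod_{i\le k}(1+\lambda f_i)$ almost surely grows exponentially in $k$, at rate at least $g$. It reaches any $K>1$ after at most $\log(2K)/g$ factors in expectation.*

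*Proof.* Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the log increments have mean at least $g$. The strong law gives the first claim. If $N$ is the hitting time, the log product at time $N\wedge k$ is at most $\log(2K)$. Wald's identity gives $g\,\mathbb E(N\wedge k)\le\log(2K)$. Let $k\to\infty$. ∎

### A.2 Proofs for Section 2

#### A.2.1 Supporting Lemma

**Lemma 8.** *Let $I=[0,\infty)$ if $c=1/2$, and $I=[0,1]$ if $1/2<c<1$. There are continuous functions $W_1:[0,\infty)\to(0,2-c]$ and $W_2:I\to\mathbb R$ such that, for all $p\ge0$ and $q\in I$,*

$$
2-c-p-\beta q+\frac{pq}{c}\max\{W_1(p),W_2(q)\}\le\min\{W_1(p),W_2(q)\}. \tag{8}
$$

*Proof.* **Case $c=1/2$.** Define $W$ and $\psi(k)=\frac34kW(k)$ by the following table.

| range | $W(k)$ | $\psi(k)$ |
|---|---|---|
| $0\le k\le\frac23$ | $2-k$ | $\frac34k(2-k)$ |
| $\frac23\le k\le2$ | $1-\frac k4+\frac1{3k}$ | $1-\frac3{16}(2-k)^2$ |
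| $k\ge2$ | $\frac4{3k}$ | $1$ |

Then $0<W\le2$. The function $\psi$ is concave, continuously differentiable and at most one. We claim that

$$
W(k)=2-k+\max_{l\ge0}\{k\psi(l)-l\}. \tag{9}
$$

By concavity, the maximum is found by differentiating:

- for $k\le\frac23$ it is attained at $l=0$ and equals $0$;
- for $\frac23\le k\le2$ it is attained at $l=1-\frac2{3k}$ and equals $\frac{3k}4-1+\frac1{3k}$;
- for $k\ge2$ it is attained at $l=2-\frac8{3k}$ and equals $k-2+\frac4{3k}$.

This proves (9), and hence $2-k-l+k\psi(l)\le W(k)$. Since $\psi\le1$, also $2-k-l+l\psi(k)\le2-k\le W(k)$. Combining these with the same inequalities for $k$ and $l$ exchanged gives

$$
2-k-l+\tfrac34kl\max\{W(k),W(l)\}\le\min\{W(k),W(l)\}.
$$

Set $k=4p/3$ and $l=2q$, and multiply by $3/4$. This is (8) with $W_1(p)=\frac34W(4p/3)$ and $W_2(q)=\frac34W(2q)$.

**Case $c>1/2$.** Put $e=1-c$, so that $\beta=2e+e^2/c$. Define

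$$
W_1(p)=2-c-p+\frac{(p-e)_+^2}{p},\qquad W_2(q)=2-c-\beta q+\frac{((2-c)q-c)_+^2}{4cq},
$$

reading the fractions as zero at the origin. For $p\ge e$ we have $W_1(p)=c+e^2/p$, so $0<W_1\le2-c$ everywhere. Let $\Psi_1(p)=pW_1(p)/c$ and $\Psi_2(q)=qW_2(q)/c$. Expanding gives

$$
\Psi_1(p)=p+\frac{e^2-(e-p)_+^2}{c}. \tag{10}
$$

With $z=q/c\in[0,1/c]$ and $s=(1+c)z/2$, we have

$$
\Psi_2(q)=(2-c)z-(1-c^2)z^2+\tfrac14\big((2-c)z-1\big)_+^2,\qquad \beta q=2es .
$$

We first show that

$$
\Psi_2(q)\le1-(1-s)_+^2. \tag{11}
$$

Let $D(z)$ be the right side minus the left side. There are three ranges.

- For $z\le1/(2-c)$, which implies $z\le1$, we have $D=z\big[2c-1+\frac14(1+c)(3-5c)z\big]$. The bracket is affine in $z$. It equals $2c-1\ge0$ at $z=0$ and $(5c-1)(1-c)/4\ge0$ at $z=1$. So $D\ge0$.
- For $2/(1+c)\le z\le1/c$, we have $D=\frac14(1-cz)\big(3-(4-5c)z\big)$. This is nonnegative because $4-5c\le3c$.
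- Between these ranges, $D$ is a quadratic with leading coefficient $-(6c^2-2c+1)/4<0$. It is nonnegative at both endpoints, and hence throughout.

This proves (11). Now write $R=2-c-p-\beta q$. Inequality (8) consists of the following four inequalities.

*(a) $R+q\Psi_1(p)\le W_1(p)$.* By (10), $\Psi_1(p)-\beta\le p-2e$. Since $q\le1$,
$$
q(\Psi_1(p)-\beta)\le(p-2e)_+\le(p-e)_+^2/p .
$$

*(b) $R+q\Psi_1(p)\le W_2(q)$.* By (10), $q\Psi_1(p)-p$ is nonincreasing for $p\ge e$. For $p\le e$ it equals $\big[((2-c)q-c)p-qp^2\big]/c$, which is at most $((2-c)q-c)_+^2/(4cq)$.

*(c) $R+p\Psi_2(q)\le W_1(p)$.* We have $1-(1-s)_+^2=\min_{0\le a\le1}\{(1-a)^2+2sa\}$. For $p>0$, take $a=\min\{1,e/p\}$ and use (11) to get
$$
p\Psi_2(q)\le(p-e)_+^2/p+2es=(p-e)_+^2/p+\beta q .
$$
The case $p=0$ is immediate.

*(d) $R+p\Psi_2(q)\le W_2(q)$.* By (11), $\Psi_2\le1$, so the left side is at most $2-c-\beta q\le W_2(q)$. ∎

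#### A.2.2 Main Results

**Proof of Theorem 1.** Index time from the start of the block. Put $p_i=\int u\,dP_i$ and $q_i=\int v\,dQ_i\in I$. We show by backward induction that

$$
\mathbb E[G_i\mid\mathcal F_{i-1}]\le\min\{W_1(p_i),W_2(q_i)\},\qquad i=n,\dots,1. \tag{12}
$$

First,
$$
\mathbb E[G_{i+1}\mid\mathcal F_i]\le\max\{W_1(p_i),W_2(q_i)\}.
$$
For $i=n$ this holds because $W_1>0$. For $i<n$ it follows from (12) at $i+1$, because $p_{i+1}=p_i$ or $q_{i+1}=q_i$.

The maximum is $\mathcal F_{i-1}$-measurable. Also $u_iv_i\ge0$ and $\mathbb E[u_iv_i\mid\mathcal F_{i-1}]=p_iq_i$. Hence $\mathbb E[G_i\mid\mathcal F_{i-1}]$ is at most the left side of (8) at $(p_i,q_i)$, and (12) follows. Taking $i=1$ and using $W_1\le2-c$ completes the proof. ∎

**Proof of Theorem 2.**

1. By Theorem 1, each $\mathcal K^{(j)}$ is a nonnegative supermartingale along the ends of its blocks. Ville's inequality and a union bound give the level $\sum_j\alpha2^{-j}=\alpha$.

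2. Write $b=P_Y(B)$ and $b'=\mathbb P(Y\in B\mid X\in A)$. Condition (5) forces $0<b<1$. Choose
$$
c=\max\{b,\tfrac12\},\qquad u=\frac{b}{P_{XY}(A\times B)}\mathbf 1_A,\qquad v=\frac cb\mathbf 1_B .
$$
If $c>1/2$, then $v=\mathbf 1_B$, as required. We have $\mathbb Eu=b/b'$ and $\mathbb Ev=\mathbb E[uv]=c$. Moreover, $2-c-\beta c=1-c+c^2=b/\varphi(b)$. By (4),
$$
\mathbb EG_1=n\Big(\frac b{\varphi(b)}-\frac b{b'}\Big).
$$
Thus $\mathbb Ef>0$ for some $n$.

   For this $n$, expression (4) is continuous in $c$, $\mathbb Eu$, $\mathbb Ev$ and $\mathbb E[uv]$. The sets $A,B$ can be approximated in $P_X$- and $P_Y$-measure by sets in the generating algebras. Approximate the scalars by rationals, keeping $c=1/2$ if $b\le1/2$ and keeping $v$ an indicator otherwise. This gives a listed payoff with $\mathbb Ef>0$. For a small enough rational $\lambda$, Lemma 7 applies to the corresponding index $j$. It gives exponential growth and $\mathbb E\tau\le n_j\log(2^{j+1}/\alpha)/g$.

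3. We have $\varphi(b)\le4b/3$, since $1-b+b^2\ge3/4$. If (5) fails for all $A,B$, then $P_{XY}\le\frac43\Pi$ on rectangles, and hence on finite disjoint unions of rectangles. The monotone class theorem extends this to all measurable sets.

   Finally, suppose that $P_{XY}(A\times C)=0<\Pi(A\times C)$. Taking $B=C^c$ gives $b<1$ and $b'=1>\varphi(b)$. ∎

### A.3 Proofs for Section 3

#### A.3.1 Supporting Lemma

**Lemma 9.** *Suppose that (7) holds for some $L,U>0$ and measurable $\omega:\mathcal X\to[0,1]$. Let $M\in(L,1)$ and $\nu\in(0,1)$, and put*

$$
m=M\,\mathbb E\omega(X),\qquad\theta=\frac UM,\qquad\sigma=\frac{1-M}{1+U},\qquad\gamma=\sigma\Big(1-\frac{(2+\theta)\nu}{(1-m)^2}\Big).
$$

*Then $P_{XY}$ is undetectable provided that*

$$
\theta(1-\gamma)\le(1-\nu)\gamma\qquad\text{and}\qquad m\le\nu\gamma\sigma(1-L/M). \tag{13}
$$

*Proof.* If $m=0$, then $P_{XY}=\Pi$ and there is nothing to prove, so assume $m>0$. The first inequality in (13) implies $\gamma>0$, and hence $\nu<1/2$. The second then gives $m\le\nu$.

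**Step 1: a decomposition.** Put $h=r-1$. After a change on a $\Pi$-null set, (7) holds everywhere, every row $h(x,\cdot)$ has $P_Y$-mean zero, and every column $h(\cdot,y)$ has $P_X$-mean zero. To achieve this, first clip $h$ to the bounds (7), and then set it to zero on the exceptional rows and columns. Define

$$
\mu=M\omega,\qquad p_0=\frac{1-\mu}{1-m},\qquad\pi(dx)=\frac{\mu(x)}mP_X(dx),\qquad q_x(y)=1+\frac{h(x,y)}{\mu(x)},
$$

with $q_x=1$ where $\mu(x)=0$. Then $p_0$ is a probability density with respect to $P_X$, and each $q_x$ is one with respect to $P_Y$. For all $x,y$,

$$
\begin{gathered}
1-L/M\le q_x(y)\le1+\theta,\qquad\int q_{x'}(y)\,\pi(dx')=1,\\
r(x,y)=(1-m)p_0(x)+\mu(x)q_x(y).
\end{gathered} \tag{14}
$$

Let $\kappa(x,y)=p_0(x)/r(x,y)$. Since $-\mu\le h\le U$ and $\mu\le M$,

$$
\sigma\le(1-m)\kappa\le1. \tag{15}
$$

**Step 2: the drift.** We use a hidden state, which carries a label $x'\in\mathcal X$ unless it is *rest*. Given the state and the past, $X_t$ and $Y_t$ are drawn independently according to this table.

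| state | law of $X_t$ | law of $Y_t$ | next state | stream held next |
|---|---|---|---|---|
| load$(x')$ | $p_0P_X$ | $q_{x'}P_Y$ | fire$(x')$ or skip$(x')$ | $Y$ |
| fire$(x')$ | point mass at $x'$ | $q_{x'}P_Y$ | cool$(x')$ | $Y$ |
| skip$(x')$ | $p_0P_X$ | $q_{x'}P_Y$ | cool$(x')$ | $Y$ |
| cool$(x')$ | $p_0P_X$ | $q_{x'}P_Y$ | load or rest | $X$ |
| rest | $p_0P_X$ | $w_tP_Y$ | load or rest | $X$ |

From cool or rest, the next state is load with probability $\nu$, with a fresh label drawn from $\pi$. Otherwise it is rest. It remains to specify the firing probabilities and the densities $w_t$. The densities $w_t$ will depend only on the observed past.

Let $\Lambda_t$ be the conditional law of the state at time $t$ given $\mathcal F_{t-1}$. Let $q^S$ be the $Y$-density used in state $S$. We maintain three properties:

- **(I1)** On fire states $\Lambda_t$ is $m\pi$. On load states it is $\ell\pi$, for some $\ell\in[\nu\gamma,\nu]$ that may depend on the past.
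- **(I2)** Skip states have total mass at most $\nu/(1-m)$.
- **(I3)** For every $y$, $\int_{\text{non-fire}}q^S(y)\,\Lambda_t(dS)=1-m$.

At time one, put $m\pi$ on fire and $\nu\pi$ on load. Put the remaining mass on rest, with $w_1=1$. All three properties hold.

By (I1) and (I3), the conditional density of $Z_t$ given $\mathcal F_{t-1}$, with respect to $\Pi$, is $(1-m)p_0(x)+\mu(x)q_x(y)$. By (14) this is $r(x,y)$. So, as long as the properties are maintained, the observations are i.i.d. from $P_{XY}$.

**Step 3: maintaining the properties.** Suppose that $Z_t=(x,y)$ is observed, and write $\kappa=\kappa(x,y)$. By Bayes' rule, the posterior of the current state is $\kappa\,q^S(y)\Lambda_t(dS)$ on non-fire states. This part has total mass $(1-m)\kappa$, and the remaining mass is on fire$(x)$.

By (14), the posterior mass of load is $\kappa\ell$. By (I2), that of skip is at most $\kappa(1+\theta)\nu/(1-m)$. Let $a$ be the posterior mass of cool and rest together. Using (15),

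$$
a\ge(1-m)\kappa\Big(1-\frac\nu{1-m}-\frac{(1+\theta)\nu}{(1-m)^2}\Big)\ge\gamma. \tag{16}
$$

From load$(x')$, move to fire$(x')$ with probability

$$
\frac{m}{\kappa\,\ell\,q_{x'}(y)},
$$

and to skip$(x')$ otherwise. This is a probability, because the denominator is at least $\sigma\nu\gamma(1-L/M)\ge m$. The rule now determines $\Lambda_{t+1}$:

- the fire part is exactly $m\pi$;
- the load part is $\nu a\pi$, and $\nu\gamma\le\nu a\le\nu$;
- the skip mass is $\kappa\ell-m\le\nu/(1-m)$;
- the rest mass is $(1-\nu)a$;
- skip and cool together have mass $1-a-m$.

So (I1) and (I2) hold at time $t+1$. Define

$$
w_{t+1}(y')=1-\frac1{(1-\nu)a}\int_{\text{skip}\,\cup\,\text{cool}}\big(q^S(y')-1\big)\,\Lambda_{t+1}(dS).
$$

This function integrates to one under $P_Y$. By (14), (16) and (13),

$$
w_{t+1}\ge1-\frac{\theta(1-a)}{(1-\nu)a}\ge0,
$$

so it is a probability density. In the integral of $q^S-1$ over non-fire states, load contributes zero by (14), and rest cancels skip and cool. This proves (I3) at time $t+1$.

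**Step 4: removing the hidden randomness.** Draw in advance, independently:

- the initial state;
- all coins deciding between load and rest;
- all fresh labels;
- uniform variables implementing the firing decisions.

Call this collection $\xi$. For fixed $\xi$, the state at time $t$ and the density $w_t$ are measurable functions of $Z_1,\dots,Z_{t-1}$. By the table, the resulting law $\mathbb P_\xi$ satisfies (1).

The data affect the choice between fire and skip, but these two states hold the same stream and have the same successor. Hence the sequence of held streams is determined by $\xi$ alone, and $\mathbb P_\xi$ is scheduled. By Steps 2 and 3, the average of $\mathbb P_\xi$ over $\xi$ is $P_{XY}^\infty$. ∎

#### A.3.2 Main Results

**Proof of Theorem 3.**

1. Apply Lemma 9 with $L=U=1/50$, $\omega=1$, $M=1/25$ and $\nu=1/6$. Then $m=1/25$, $\theta=1-L/M=1/2$ and $\sigma=16/17$. Also
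$$
\gamma=\frac{16}{17}\Big(1-\frac{3125}{6912}\Big)=\frac{3787}{7344}>\frac{51}{100}.
$$
For the first inequality in (13), $\theta(1-\gamma)<1/4<(1-\nu)\gamma$. For the second, $\nu\gamma\sigma/2=4\gamma/51>1/25$.

2. Condition (6) implies $L<1$. At the limiting values $M=L$ and $\nu=m=0$, we have $\gamma=(1-L)/(1+U)$. The strict form of the first inequality in (13) then reads $U(L+U)<L(1-L)$, which is (6). By continuity, it still holds for some $M\in(L,1)$ and $\nu>0$, and for all sufficiently small $m$. With $M$ and $\nu$ fixed, the right side of the second inequality has a positive limit as $m\to0$. So both inequalities hold once $\mathbb E\omega(X)$ is below a constant depending only on $L$ and $U$. ∎

**Proof of Corollary 4.** The first claim is Theorem 2. For the second, put $U=b'/b-1$. Then

$$
h(1,1)=U,\qquad h(1,0)=-\frac{Ub}{1-b},\qquad h(0,\cdot)=-\frac\delta{1-\delta}\,h(1,\cdot).
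$$

If $b\le1/2$, then $b'<\varphi(b)$ means $U<1/3$. Take $L=1/3$. Then (6) holds and $h(1,0)\ge-L$.

If $b>1/2$, take $L=Ub/(1-b)$. Then (6) is equivalent to $U<b(1-b)/(1-b+b^2)$, which is $b'<\varphi(b)$.

In both cases (7) holds with $\omega(1)=1$ and $\omega(0)=O(\delta)$. Thus $\mathbb E\omega(X)\to0$ as $\delta\to0$, and Theorem 3 applies.

Finally, an undetectable law cannot satisfy (5), so it has a density $r\le4/3$ by Theorem 2. Taking $b=1/2$ and $b'\uparrow2/3$ gives undetectable laws with $r(1,1)\uparrow4/3$. ∎

**Proof of Corollary 5.** On two points of each space, take uniform marginals and $r=1\pm1/50$ in a checkerboard pattern. This law is dependent, and Theorem 3 writes its i.i.d. law as a mixture of scheduled nulls $\mathbb P_\xi$. The average of $\mathbb P_\xi(\tau<\infty)$ is one, so $\mathbb P_\xi(\tau<\infty)=1$ for almost every $\xi$. ∎

### A.4 Proofs for Section 4

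**Proof of Theorem 6.** Here $\Pi=N(0,1)^2$ and

$$
\log r(x,y)=-\tfrac12\log(1-\rho^2)+\frac{\rho xy}{1-\rho^2}-\frac{\rho^2(x^2+y^2)}{2(1-\rho^2)}. \tag{17}
$$

Constants below do not depend on $\rho$, which is taken sufficiently small.

**Lower bound.** Fix $0<k<\log(4/3)$ and $U\in(e^k-1,1/3)$. Let $S=\{x^2+y^2\le2k/\rho\}$ and $\tilde h=(r-1)\mathbf 1_S$. On $S$, (17) gives $\log r=\rho xy+O(\rho)$ uniformly, and

$$
|\rho xy|\le\min\{k,\ \sqrt{2k\rho}\,|x|,\ \sqrt{2k\rho}\,|y|\}.
$$

Therefore

$$
|\tilde h|\le e^k-1+O(\rho),\qquad|\tilde h|\le C\sqrt\rho\,\big(1+\min\{|x|,|y|\}\big).
$$

Let $h$ be the double centering of $\tilde h$ under $\Pi$: subtract its row and column means, and add its overall mean. By the second bound, all these means are uniformly $O(\sqrt\rho)$. Hence

$$
|h(x,y)|\le U\omega(x),\qquad\omega(x)=\min\{1,\ C'\sqrt\rho\,(1+|x|)\}.
$$

So $P'=(1+h)\Pi$ is a probability law with standard Gaussian marginals. Since $\mathbb E\omega(X)\to0$, Theorem 3 with $L=1/3$ shows that $P'$ is undetectable for small $\rho$.

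The function $r-1$ is already doubly centered. So $r-1-h$ is the double centering of $(r-1)\mathbf 1_{S^c}$, and its $L^1(\Pi)$ norm is at most $4(P_\rho(S^c)+\Pi(S^c))$. Under either law, $X^2+Y^2$ is stochastically at most $(1+\rho)\chi_2^2$. Thus

$$
\operatorname{TV}(P_\rho,P')\le\eta:=4\exp\Big(-\frac k{\rho(1+\rho)}\Big).
$$

Any test of level $\alpha$ under scheduled nulls therefore satisfies $\mathbb P_{P_\rho}(\tau\le N)\le\alpha+N\eta$ for every $N$. Taking $N=\lfloor(1-\alpha)/(2\eta)\rfloor$ gives $\mathbb E_{P_\rho}\tau\ge(1-\alpha)N/2$. Hence $\liminf\rho\log T(\rho)\ge k$. Let $k\uparrow\log(4/3)$.

**Upper bound.** Put $z=\sqrt{(\log6)/\rho}$, $A=[z,z+1]$ and $\varepsilon=P_X(A)$. Then $\rho\log(1/\varepsilon)\to\frac12\log6$. By (17), $r\to6$ uniformly on $A\times A$. Use the streak payoff with

$$
c=\tfrac12,\qquad n=2,\qquad u=\frac3{8\varepsilon}\mathbf 1_A,\qquad v=\frac1{4\varepsilon}\mathbf 1_A .
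$$

Here $\mathbb Eu=3/8$, $\mathbb Ev=1/4$ and $\mathbb E[uv]\to9/16$. By (4),

$$
\mathbb Ef\to\frac34\Big(1+\frac98\Big)-\frac32=\frac3{32}.
$$

We have $\mathbb E[u^2+v^2]=O(\varepsilon^{-1})$ and $\mathbb E[u^2v^2]=O(\varepsilon^{-2})$. The two observations in a block are independent, so $\mathbb Ef^2=O(\varepsilon^{-3})$. Also $\|f\|_\infty=O(\varepsilon^{-3})$.

Take $\lambda=c_0\varepsilon^3$ for a small enough constant $c_0>0$. Then Lemma 7 applies with $g\ge c_1\varepsilon^3$ for some $c_1>0$. Reject when this single wealth process reaches $1/\alpha$. The test has level $\alpha$ by Theorem 1 and Ville's inequality, and

$$
T(\rho)\le\frac{2\log(2/\alpha)}{c_1\varepsilon^3}.
$$

Therefore $\limsup\rho\log T(\rho)\le\frac32\log6$. ∎
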